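# Trading over-parametrization for a loss function: Benign matrix sensing landscapes up to the convex threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized matrix sensing with the least-squares loss can have spurious solutions once the RIP constant $\delta_{2r^*}$ reaches $1/2$, although convex relaxation succeeds up to $1/\sqrt2$. Ma, Chen, Lavaei and Sojoudi (2024) suggested that a more complex loss could substitute for over-parametrization. We prove that, for the landscape, the substitution can be complete. With weight decay, a smooth convex loss built from the sensing operator gives every second-order critical point the error rate of the convex estimator whenever $\delta_{2r^*}<1/\sqrt2$. This holds at every search rank, including the true one, and no loss achieves a larger constant for all ranks. Without weight decay, a convex loss with no spurious solutions at any search rank exists if and only if fully over-parametrized least squares has none. It can be taken to be a one-sided high-order loss of linearly mixed measurements. We also exhibit an RIP operator for which every unregularized loss has spurious local minima. For one family of its ground truths, a convex loss succeeds while every even loss fails.

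## 1 INTRODUCTION

Local search on a non-convex problem may stop far from the desired solution. The usual remedy is to add parameters until the bad points become saddles. This paper asks whether one can keep the parameters and change the loss instead.

We study matrix sensing. An unknown matrix $M^*\succeq0$ of size $n$ and rank at most $r^*$ is observed through $b=\mathcal A(M^*)+\xi$, where $\mathcal A(M)=(\langle A_i,M\rangle)_{i=1}^m$, the $A_i$ are symmetric, and $\xi$ is noise. For a search rank $r^*\le r\le n$, the Burer–Monteiro problem is

$$\min_{X\in\mathbb R^{n\times r}} f(X):=\mathcal L\big(\mathcal A(XX^\top)-b\big)+\lambda\|X\|_F^2. \tag{1}$$

Here $\lambda\ge0$ is the weight decay. A *loss* $\mathcal L:\mathbb R^m\to[0,\infty)$ is a continuous function that vanishes only at $0$. It may depend on $\mathcal A$, but not on $b$ or $M^*$. Least squares is the choice $\mathcal L(y)=\frac12\|y\|^2$.

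**Definition 1** (RIP; Recht et al., 2010). The operator $\mathcal A$ has the restricted isometry property of order $k$ with constant $\delta_k\in[0,1)$ if
$$(1-\delta_k)\|E\|_F^2\le\|\mathcal A(E)\|^2\le(1+\delta_k)\|E\|_F^2$$
for all symmetric $E$ of rank at most $k$.

### 1.1 When the loss is least squares

Bhojanapalli et al. (2016) showed that a small RIP constant excludes spurious solutions. In rank one, the sharp constant is $1/2$ (Zhang et al., 2018, 2019). In general the sharp condition is

$$\delta_{r+r^*}<\frac1{1+\sqrt{r^*/r}} \tag{2}$$

(Zhang, 2025). McRae and Zhang (2026) proved that weight decay does not improve (2). They also showed that increasing $r$ can create spurious local minima, even when $\delta_{2r^*}$ is arbitrarily small.

### 1.2 When the formulation is changed

**Convex relaxation.** Nuclear-norm minimization succeeds if $\delta_k<\sqrt{1-r^*/k}$, and this is sharp for $k\ge4r^*/3$ (Cai and Zhang, 2014). Zhang (2026) obtained the same threshold for the *global* minima of factorized least squares with weight decay. McRae and Zhang (2026) point to the range $1/2<\delta_{2r^*}<1/\sqrt2$ as a possible gap between convex and factorized methods.

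**Tensor lifting.** Ma et al. (2023) turn certain spurious solutions into saddles by lifting to tensors. Shen et al. (2026) simulate the lifted escape directions in the original space.

**Mixing the measurements.** Chen and Lavaei (2024) precondition the operator by linear mixing in order to lower its RIP constant.

**High-order losses.** Ma et al. (2024), our starting point, add a multiple of $\|y\|_l^l$ to least squares. They show that this strengthens the negative curvature at critical points far from $M^*$, and propose it as an alternative to over-parametrization. Spurious solutions closer to $M^*$ remain.

This leaves the following question: *can a change of loss remove all the spurious solutions that over-parametrization or convex relaxation would remove?* We answer it affirmatively.

### 1.3 Main Contributions

1. We give a convex loss for which all second-order critical points of (1) are accurate up to the convex threshold, at every search rank. The threshold is optimal among guarantees that hold for all ranks (Theorem 4).
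2. We prove that high-order losses of mixed measurements remove all spurious solutions. Requiring this at every search rank is possible for exactly the same operators as full over-parametrization (Theorems 5 and 6).
3. We prove impossibility results that cover all continuous losses, including those tailored to the operator (Theorem 7).

| Objective | Sufficient condition | Example at $r=r^*$ |
|---|---|---|
| Least squares, $\lambda\ge0$ (known) | (2) | $\delta_{2r^*}<1/2$ |
| Loss (3), $\lambda>0$ | $\delta_k^2<1-r^*/k$, $k\ge2r^*$ | $\delta_{2r^*}<1/\sqrt2$ |
| Loss (3), $\lambda=0$ | $\delta_k^2<1-r^*/(k-r)$, $k\ge r+2r^*$ | $\delta_{3r^*}<1/\sqrt2$ |
| Even high-order loss after mixing, $\lambda=0$ | $\delta_k^2<1-(r+r^*)/k$ | $\delta_{4r^*}<1/\sqrt2$ |

These results concern the landscape and do not give a faster algorithm. Evaluating (3) is a convex problem of the size of the relaxation, and our mixing matrices have exponentially many rows.

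### 1.4 Notations

Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. We write $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the nuclear and operator norms, and $a_+=\max(a,0)$. A symmetric matrix splits into its positive and negative parts as $E=E_+-E_-$. We set
$$\zeta=\|\mathcal A^*(\xi)\|_{\rm op},\qquad \|E\|_\diamond=\max\{\|E\|_*,\sqrt{r^*}\|E\|_F\},\qquad \operatorname{tail}_j(E)=\operatorname{tr}E-\sum_{i\le j}\lambda_i(E)_+ .$$

A first-order critical point $X$ is a *strict saddle with curvature $-c<0$* if
$$f(X+tU)\le f(X)-\tfrac c2t^2+o(t^2)$$
for some $U$ with $\|U\|_F=1$. Otherwise it is a *second-order critical point*. This is the usual notion when $f$ is twice differentiable, and it includes all local minima. When $\xi=0$ and $\lambda=0$, a *spurious solution* is a second-order critical point with $XX^\top\ne M^*$.

## 2 DISAPPEARANCE OF SPURIOUS SOLUTIONS UNDER AN ADAPTED LOSS

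Ma et al. (2024) test a critical point in the direction $uq^\top$, where $x=Xq$ has norm $\sigma_r(X)$. The second derivative has a negative term, which comes from the gradient of the loss. It also has a positive term, the curvature of the loss along $\mathcal A(xu^\top+ux^\top)$. A spurious solution can survive when the positive term dominates, so we design the loss to be flat in that direction. Let

$$\mathcal L_{\mu,\gamma}(y)=\min_{W\succeq0}\ \frac12\|y+\mathcal A(W)\|^2+\mu\operatorname{tr}W+\frac\gamma2(\operatorname{tr}W)^2, \tag{3}$$

where $\mu\ge\lambda$, $\gamma\ge0$ and $\mu-\lambda+\gamma>0$. The minimum is attained. As a Moreau envelope, this loss is convex with a 1-Lipschitz gradient, equal to $y+\mathcal A(W)$ for any minimizer $W$.

For $\gamma=0$, (3) is a one-sided matrix version of the generalized Huber function of Selesnick (2017). Minimizing jointly over $X$ and $W$ amounts to a truncated nuclear-norm penalty on $XX^\top+W$, an idea due to Gao and Sun (2010). Exact-penalty results for it, such as those of Yagishita and Gotoh (2022), use a large weight. Our guarantees come from a small one.

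The first theorem requires no assumption on $\mathcal A$.

**Theorem 1.** *Let $X$ be a first-order critical point of (1) with the loss (3), and let $W$ attain the minimum in (3) at $y=\mathcal A(XX^\top)-b$. Put $M=XX^\top+W$ and $\tau=\mu+\gamma\operatorname{tr}W$. Let $\Pi$ be the orthogonal projector onto the range of $X$, and $\Pi^\perp=I-\Pi$.*

*(a) $WX=0$, and $M$ solves the convex problem*
$$\min_{M'\succeq0}\ \tfrac12\|\mathcal A(M')-b\|^2+\langle\lambda\Pi+\tau\Pi^\perp,M'\rangle .$$

*(b) If $X$ is a second-order critical point, then $XX^\top$ is a best approximation of $M$ of rank at most $r$.*

*(c) If $\|W\|_\diamond>2\|M-M^*\|_\diamond$, then $X$ is a strict saddle with curvature $-(\tau-\lambda)$.*

Every second-order critical point is thus a truncated solution of a perturbed convex relaxation. To control the perturbation, we use a variant of the robust null space property (see Kabanava et al., 2016).

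**Definition 2.** $M^*$ is *stable at level $j$*, with constants $\alpha>0$ and $\beta\ge1$, if
$$\|\Delta\|_\diamond\le\alpha\|\mathcal A(\Delta)\|+\beta\operatorname{tail}_j(\Delta)_+\qquad\text{whenever }M^*+\Delta\succeq0. \tag{4}$$

Level $0$ says that trace minimization recovers $M^*$ stably. Level $n$ says that positive semidefiniteness alone does so. Stability at one level implies it at all lower levels, and scaling $M^*$ does not affect it.

**Lemma 1.** *Let $k\ge j+2r^*$ and $\rho:=\delta_k\,(1-r^*/(k-j))^{-1/2}<1$. Then every $M^*$ is stable at level $j$ with*
$$\beta=\frac{3\sqrt{1+j/r^*}}{1-\rho},\qquad\alpha=\sqrt{r^*}\,\beta .$$

**Theorem 2** (with weight decay). *Let $M^*$ be stable at level $0$. Take $\lambda>0$ with $\lambda\ge4\beta\zeta$, and set $\mu=\lambda+\lambda/(4\beta)$ and $\gamma=0$. At any search rank, every first-order critical point with*
$$\|XX^\top-M^*\|_\diamond>5\alpha^2\lambda$$
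*is a strict saddle with curvature $-\lambda/(4\beta)$.*

**Theorem 3** (without weight decay). *Let $M^*$ be stable at level $r$. Set $\lambda=\mu=0$ and $\gamma=1/(4\alpha^2)$. Every first-order critical point with*
$$\|XX^\top-M^*\|_\diamond>30\alpha^2\beta^2\zeta$$
*is a strict saddle with curvature $-\|XX^\top-M^*\|_F/(6\alpha^2)$. In particular, there are no spurious solutions when $\xi=0$.*

In Ma et al. (2024), the radius beyond which critical points are saddles grows with $M^*$. Here it depends on neither the size nor the conditioning of $M^*$. Under RIP we obtain our main result.

**Theorem 4.**

*(a) Suppose $k\ge2r^*$ and $\delta_k<\sqrt{1-r^*/k}$. Take the constants of Lemma 1 with $j=0$ and the objective of Theorem 2. For every $r\ge r^*$, every second-order critical point satisfies*
$$\|XX^\top-M^*\|_F\le5\beta^2\sqrt{r^*}\,\lambda .$$

*(b) Suppose $k\ge r+2r^*$ and $\delta_k<\sqrt{1-r^*/(k-r)}$. Take the constants of Lemma 1 with $j=r$ and the objective of Theorem 3. Every second-order critical point satisfies*
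$$\|XX^\top-M^*\|_F\le30\beta^4\sqrt{r^*}\,\zeta .$$

*(c) Fix the ratio $k/r^*\ge2$ and $\sqrt{1-r^*/k}<\delta<1$. For all large $r^*$ there is an operator with $\delta_k=\delta$ and the following property. For $\xi=0$ and $r=n$, no loss and weight decay give global minimizers whose errors are bounded uniformly in $M^*$.*

With $\lambda$ proportional to $\zeta$, part (a) gives the rate $O(\sqrt{r^*}\zeta)$ of the convex estimators of Candès and Plan (2011). Its hypothesis is strictly weaker than (2) at every search rank. Indeed, for $k=r+r^*$ it reads $\delta_k<1/\sqrt{1+r^*/r}$, and $k$ need not grow with $r$ at all.

## 3 HIGH-ORDER LOSSES IN PLACE OF OVER-PARAMETRIZATION

We now remove the inner minimization and return to high-order losses. In this section $\xi=0$ and $\lambda=0$. For a mixing matrix $P$ with rows $p_1,\dots,p_J$ and an even order $l\ge4$, define

$$\mathcal L^l(y)=\frac1l\|Py\|_l^l,\qquad \mathcal L_+^l(y)=\frac1l\sum_{j=1}^J\langle p_j,y\rangle_+^l . \tag{5}$$

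The first is the high-order term of Ma et al. (2024), applied to mixed measurements. The second penalizes only positive residuals. Let $A_{\max}=\max_{\|u\|=1}\|\mathcal A(uu^\top)\|$.

**Theorem 5.** *There is an absolute constant $C$ with the following property. For $R$ and $\beta$ as specified below, put $\Lambda=1+RA_{\max}$ and suppose*
$$l\ge C\,r^*\beta\Lambda\,m^2\log^2(\Lambda l). \tag{6}$$

*(a) Given $\alpha$ and $\beta$, let $R=2\alpha$. There is a matrix $P$, depending only on $\mathcal A$, $R$ and $l$, such that $\mathcal L_+^l$ has no spurious solutions for any $M^*$ that is stable at level $r$ with these constants.*

*(b) Suppose $k>r+r^*$ and $\rho:=\delta_k(1-(r+r^*)/k)^{-1/2}<1$. Let $R=\sqrt{2(r+r^*)}/(1-\rho)$ and $\beta=1$. There is such a matrix $P$ for which $\mathcal L^l$ has no spurious solutions for any $M^*$.*

The required order is polynomial in the problem parameters. Part (b) allows any RIP constant below $1$ at the exact rank, provided the RIP order is large enough. Raising either loss to the power $2/l$ restores quadratic growth in the residual. It preserves convexity and the type of every critical point.

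The next theorem states the equivalence between loss design and over-parametrization.

**Theorem 6.** *Fix $\mathcal A$ and $r^*$. The following are equivalent, where $M^*$ ranges over all positive semidefinite matrices of rank at most $r^*$.*

1. *Least squares with $r=n$ has no spurious solutions for any $M^*$.*
2. *Every $M^*$ is the only positive semidefinite matrix with its measurements.*
3. *One differentiable convex loss has no spurious solutions for any $M^*$ and any $r^*\le r\le n$.*
4. *One loss $\mathcal L_+^l$ has no spurious solutions for any $M^*$ and any $r^*\le r\le n$.*

## 4 LIMITS OF LOSS DESIGN

Our constructions use three devices: dependence on $\mathcal A$, unequal treatment of $y$ and $-y$, and weight decay. Each is needed in some instances. In this section $\xi=0$, $\lambda=0$ and $r=r^*=1$, and losses need not be convex or differentiable.

**Proposition 1.** *For every loss on $\mathbb R^3$ and every $\delta\in(1/2,1)$, some operator with RIP constant $\delta$ at all orders has a spurious local minimum for some $M^*$.*

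It is harder to defeat a loss that is chosen after the operator. Identify $x\in\mathbb R^4$ with $(u,v)\in\mathbb C^2$, and $\mathbb R^6$ with $\mathbb C^3$. Define six real measurements of $4\times4$ matrices by

$$\mathcal A_\varepsilon(xx^\top)=Q(u,v):=\big(u^2,\ v^2,\ |u|^2+i|v|^2+\varepsilon u\bar v\big). \tag{7}$$

**Theorem 7.** *For all sufficiently small $\varepsilon>0$, the following hold.*

*(a) A multiple of $\mathcal A_\varepsilon$ has $\delta_2<1$. All rank-one $M^*$ are stable at level $0$ with common constants.*

*(b) Every loss has a spurious local minimum for some rank-one $M^*$.*

*(c) There is a cone $\mathcal M$ of rank-one matrices, stable at level $4$ with common constants, such that every even loss has a spurious local minimum for some $M^*\in\mathcal M$.*

By (a), Theorem 2 applies to this operator, while by (b) no loss succeeds without weight decay. On the cone $\mathcal M$, Theorems 3 and 5(a) each give a single convex loss without spurious solutions. Yet every loss $\|P_1y\|^2+\|P_2y\|_l^l$ fails there, whatever the mixing and the order.

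The reason is that every direction in $\mathbb R^6$ is the residual of two distant points with nearly equal measurements. Whichever direction a loss penalizes least, that direction produces a trap.

## 5 CONCLUSION

The gap between the thresholds $1/2$ and $1/\sqrt2$ is not forced by the factorization. With weight decay and an adapted convex loss, the factorized landscape is benign up to the convex threshold at every search rank. High-order losses can also reproduce the effect of full over-parametrization, once the measurements are mixed and the loss is one-sided. Two questions remain open: whether a loss with these properties can be cheap to evaluate, and what the best threshold is when only $r=r^*$ is required.

## A APPENDIX

### A.1 Standard Facts

Mirsky (1960) proved that, in every unitarily invariant norm, $\|A-B\|\ge\|\operatorname{diag}(\sigma_i(A)-\sigma_i(B))\|$. In particular, if $\operatorname{rank}B\le j$, then $\|A-B\|$ is at least the norm of the singular values of $A$ beyond the $j$-th.

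Ky Fan's maximum principle gives $\operatorname{tail}_j(\Delta)\le\operatorname{tr}(\Pi^\perp\Delta)$ for every orthogonal projector $\Pi$ of rank at most $j$. Also $|\operatorname{tail}_j(\Delta)|\le\|\Delta\|_*$. Finally, if $M^*+\Delta\succeq0$, then $\Delta$ has at most $r^*$ negative eigenvalues.

### A.2 Proofs in Section 2

Throughout, write
$$E=XX^\top-M^*,\qquad \Delta=E+W,\qquad a=\|\mathcal A(\Delta)\|,\qquad D=\|\Delta\|_\diamond,$$
$$w=\operatorname{tr}W,\qquad \omega=\lambda_1(W),\qquad \sigma=\sigma_r(X)^2 .$$

**Proof of Theorem 1.** (a) Let $S=\mathcal A^*(\mathcal A(M)-b)$. Optimality of $W$ and criticality of $X$ give
$$S+\tau I\succeq0,\qquad(S+\tau I)W=0,\qquad(S+\lambda I)X=0 .$$
If $W\ne0$, then $\tau>\lambda$, so the ranges of $W$ and $X$ lie in different eigenspaces of $S$. Hence $WX=0$. Since $S\Pi=-\lambda\Pi$, we have
$$S+\lambda\Pi+\tau\Pi^\perp=\Pi^\perp(S+\tau I)\Pi^\perp .$$
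This matrix is positive semidefinite and annihilates $M$. These are the optimality conditions of the convex problem in (a).

The inner product of the same matrix with $\Delta=M-M^*$ is therefore nonpositive. As $S=\mathcal A^*(\mathcal A(\Delta)-\xi)$, we obtain

$$a^2+\lambda\operatorname{tr}\Delta+(\tau-\lambda)\operatorname{tr}(\Pi^\perp\Delta)\le\zeta D. \tag{8}$$

(b) The claim is trivial if $W=0$. Otherwise let $u$ be a unit top eigenvector of $W$. Choose a unit vector $q$ such that $x=Xq$ has $\|x\|^2=\sigma$, and note that $x\perp u$. For $t^2<\omega$, put $s=t^2/(\omega-t^2)$ and
$$X_t=X+tuq^\top,\qquad W_t=W-t^2uu^\top-t(xu^\top+ux^\top)+s\,xx^\top .$$
Then $W_t\succeq0$, because
$$W_t=(W-\omega uu^\top)+(\omega-t^2)\Big(u-\frac{t\,x}{\omega-t^2}\Big)\Big(u-\frac{t\,x}{\omega-t^2}\Big)^\top .$$
Moreover, $X_tX_t^\top+W_t=M+s\,xx^\top$.

Use $W_t$ as a candidate in (3). Up to $O(t^4)$, the squared residual term changes by $s\,x^\top Sx=-\lambda s\sigma$. The two trace terms change by $\tau(s\sigma-t^2)$, and the weight decay changes by $\lambda t^2$. Hence

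$$f(X_t)\le f(X)-(\tau-\lambda)\Big(1-\frac\sigma\omega\Big)t^2+O(t^4). \tag{9}$$

At a second-order critical point this forces $\omega\le\sigma$. Since $WX=0$, the matrix $XX^\top$ then consists of $r$ leading spectral terms of $M$.

(c) Here $W\ne0$. If $\sigma>0$, then $\operatorname{rank}W\le n-r$, and for $i\le n-r$,
$$\lambda_{r+i}(M)\ge\min\{\sigma,\lambda_i(W)\}\ge\min\{1,\sigma/\omega\}\,\lambda_i(W).$$
Mirsky's inequality gives $D\ge\min\{1,\sigma/\omega\}\|W\|_\diamond$. So $\sigma/\omega<1/2$, which also holds if $\sigma=0$. Now apply (9). ∎

The next lemma uses the polytope decomposition of Cai and Zhang (2014).

**Lemma 2.** *Let $s\ge1$ be an integer. Write a symmetric matrix as $\Delta=H+T$, where $H$ consists of at most $k-s$ terms of an eigendecomposition and $T$ of the rest. Suppose $\|T\|_*\le\sqrt d\,\|H\|_F+\theta$ with $\theta\ge0$, and $\rho:=\delta_k\sqrt{1+d/s}<1$. Then*
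$$\|H\|_F\le\Gamma:=\frac{\sqrt2\,\|\mathcal A(\Delta)\|+\theta/\sqrt s}{1-\rho},\qquad\|\Delta\|_F\le\Gamma+\frac{\|T\|_*}{\sqrt s}.$$

*Proof.* Let $h=\|T\|_*/s$. Let $G$ be $H$ plus the terms of $T$ whose eigenvalues exceed $h$ in modulus, and let $s'\le s$ be their number. The remaining eigenvalues form a point of the polytope
$$\{v:\|v\|_\infty\le h,\ \|v\|_1\le(s-s')h\},$$
whose vertices have at most $s-s'$ nonzero entries. Thus $\Delta$ is a convex combination of matrices $V=G+V'$ with $V'\perp G$ and $\|V'\|_F\le\|T\|_*/\sqrt s$. All linear combinations of $G$ and one such $V$ have rank at most $k$. By RIP and polarization,
$$\|G\|_F^2=\langle G,V\rangle\le\langle\mathcal A(G),\mathcal A(V)\rangle+\delta_k\|G\|_F\|V\|_F .$$
Averaging over $V$, and using $\|H\|_F\le\|G\|_F$, we get
$$\|G\|_F\le\sqrt2\|\mathcal A(\Delta)\|+\delta_k\sqrt{\|G\|_F^2+\|T\|_*^2/s}\le\sqrt2\|\mathcal A(\Delta)\|+\rho\|G\|_F+\theta/\sqrt s .$$
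So $\|G\|_F\le\Gamma$, and both claims follow. ∎

**Proof of Lemma 1.** Let $M^*+\Delta\succeq0$. Let $H$ contain the negative eigenvalues of $\Delta$ and its $j$ largest positive ones, or all positive ones if there are fewer. Put $s=k-j-r^*\ge r^*$ and $\theta=\operatorname{tail}_j(\Delta)_+$. Then
$$\|T\|_*=\operatorname{tr}\Delta_-+\operatorname{tail}_j(\Delta)\le\sqrt{r^*}\|H\|_F+\theta .$$
Lemma 2 applies with $d=r^*$ and the stated $\rho$. It bounds both $\|\Delta\|_*$ and $\sqrt{r^*}\|\Delta\|_F$ by
$$\sqrt{j+r^*}\,\Gamma+\|T\|_*\le2\sqrt{j+r^*}\,\Gamma+\theta\le\alpha\|\mathcal A(\Delta)\|+\beta\theta .\qquad∎$$

**Proof of Theorem 2.** Let $\theta=\operatorname{tr}\Delta$. Since $\zeta+\mu-\lambda\le\lambda/(2\beta)$, inequality (8) gives
$$a^2+\lambda\theta\le\frac{\lambda D}{2\beta}.$$

If $\theta\ge0$, substituting (4) yields $a^2+\lambda\theta/2\le\lambda\alpha a/(2\beta)$. Hence $a\le\lambda\alpha/2$ and $\beta\theta\le\alpha a$, so $D\le2\alpha a\le\alpha^2\lambda$.

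If $\theta<0$, then $D\le\alpha a$ and $a^2\le\frac32\lambda D$, so $D\le\frac32\alpha^2\lambda$.

In both cases $\|E\|_\diamond>5\alpha^2\lambda$ implies $\|W\|_\diamond\ge\|E\|_\diamond-D>2D$. Theorem 1(c) completes the proof. ∎

**Proof of Theorem 3.** Let $\theta=\operatorname{tail}_r(\Delta)$. Then $\theta\le\operatorname{tr}(\Pi^\perp\Delta)\le w$, and (8) gives $a^2+\gamma w\theta\le\zeta D$.

If $\theta\le0$, then $D^2\le\alpha^2a^2\le\alpha^2(\zeta+\gamma w)D$. If $\theta>0$, then (4) and Cauchy–Schwarz give
$$D^2\le(\alpha^2+\beta^2/\gamma)(a^2+\gamma\theta^2)\le5\alpha^2\beta^2\zeta D .$$
In both cases,
$$D\le5\alpha^2\beta^2\zeta+\tfrac14\|W\|_\diamond .$$

If $\|W\|_\diamond\le2D$, this gives $\|E\|_\diamond\le3D\le30\alpha^2\beta^2\zeta$, contrary to the hypothesis. So Theorem 1(c) applies, with curvature $-\gamma w$. Finally,
$$\sqrt{r^*}\,w\ge\|W\|_\diamond\ge\tfrac23\|E\|_\diamond\ge\tfrac23\sqrt{r^*}\|E\|_F .\qquad∎$$

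**Proof of Theorem 4.** Parts (a) and (b) follow from Lemma 1 and Theorems 2 and 3.

For (c) we use the construction of Cai and Zhang (2014). Put $t=k/r^*$, $\delta_0=\sqrt{1-1/t}$ and $h_0=1/\delta_0-1<1/2$. Let $N=\lceil r^*/h_0\rceil$, $h=r^*/N$, $n=r^*+N$ and $K=\operatorname{diag}(-I_{r^*},hI_N)$. Choose $\mathcal A$ with
$$\|\mathcal A(V)\|^2=(1+\delta)\big(\|V\|_F^2-\langle K,V\rangle^2/\|K\|_F^2\big).$$
If $\|V\|_F=1$ and $\operatorname{rank}V\le k$, then $\langle K,V\rangle^2\le r^*+(k-r^*)h^2$. The bracket is therefore at least
$$\frac{h(1-(t-1)h)}{1+h},$$
which tends to $(1-\delta_0)/(1+\delta_0)$ as $r^*\to\infty$. So RIP holds with constant $\delta$ for large $r^*$.

Take $M^*=c\operatorname{diag}(I_{r^*},0)$ with $c>0$. Suppose a global minimizer gives a matrix $M$ with $\|M-M^*\|_F\le ch/2$. Then $M+cK/2$ is positive semidefinite, and it has the same measurements and trace as $M$. It is therefore also a global minimizer, and its error is at least $c/2-ch/2\ge ch/2$. Since $c$ is arbitrary, no uniform bound holds. ∎

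### A.3 Proofs in Section 3

**Proof of Theorem 5.**

*Step 1: the mixing matrix.* In cases (a) and (b) respectively, let
$$B=\{g:\|g\|\le R,\ \mathcal A^*(g)\succeq-I\},\qquad B=\{g:\|g\|\le R,\ \|\mathcal A^*(g)\|_{\rm op}\le1\}.$$
Put $N(y)=\max_{g\in B}\langle g,y\rangle$. By convex duality,

$$N(y)=\min_W\ R\|y+\mathcal A(W)\|+\|W\|_*, \tag{10}$$

where $W\succeq0$ in case (a), and $W$ is any symmetric matrix in case (b).

Let $p_1,\dots,p_J\in B$ be an $R/(\Lambda l)$-net of $B$. In case (b) include the negatives of its points, so that $\mathcal L^l=2\mathcal L_+^l$. We may take $J\le2(3\Lambda l)^m$. Since $B$ contains the ball of radius $R/\Lambda$,
$$\max_j\langle p_j,y\rangle\ge(1-1/l)N(y)\qquad\text{for all }y .$$
In particular, $\mathcal L_+^l$ vanishes only at $0$. The matrices $Y_j=\mathcal A^*(p_j)$ satisfy $0\preceq I+Y_j\preceq\Lambda I$.

*Step 2: the first-order condition.* Let $X$ be a critical point for $\mathcal L_+^l$ with $E=XX^\top-M^*\ne0$. Then $y=\mathcal A(E)\neq0$. In case (a) this follows from (4), because $\operatorname{tail}_r(E)\le0$. In case (b) it follows from RIP. Rescale $X$ and $M^*$ so that $N(y)=1$.

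Put $s_j=\langle p_j,y\rangle\le1$. All sums below run over the indices with $s_j>0$. Define
$$Z=\sum s_j^{l-1}\ge1/e,\qquad\pi_j=s_j^{l-2}/Z,\qquad\eta=\sum\pi_j(1-s_j).$$
Then $\sum\pi_js_j=1$ and $\sum\pi_j=1+\eta$.

Let $h=\log(eJl)/(l-2)$, which is at most $1/2$ by (6). Indices with $s_j\le1-h$ contribute at most $1/l$ to $\eta$, and the others contribute at most $2h$. Thus $\eta\le3h=O(m\log(\Lambda l)/l)$. For large enough $C$, (6) gives

$$16r^*\beta\eta\le1,\qquad96\,l\,r^*\beta\Lambda\eta^2\le1. \tag{11}$$

The matrix $\bar Y=\sum\pi_js_jY_j$ satisfies $\bar Y\succeq-I$, and criticality says $\bar YX=0$. With $\Pi$ the projector onto the range of $X$, it follows that $\bar Y\succeq-\Pi^\perp$. Hence

$$1-\eta\le\sum\pi_js_j^2=\langle\bar Y,E\rangle\le\operatorname{tr}(\Pi^\perp M^*). \tag{12}$$

*Step 3: the missing part of $M^*$.* We claim that there is $W\succeq0$ such that, with $\Delta=E+W$,

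$$\langle I+Y_j,W\rangle\le1-s_j\ \ \forall j,\qquad\operatorname{tr}W\ge1-2\eta,\qquad\operatorname{tr}(\Pi W)\le\eta,\qquad\|\Delta\|_*\le\beta\eta. \tag{13}$$

In case (a), take a minimizer $W$ in (10) and let $a=\|\mathcal A(\Delta)\|$. Then $2\alpha a+\operatorname{tr}W=1$. The first inequality follows from $s_j\le2\alpha a-\langle Y_j,W\rangle$. Let $\theta=\operatorname{tail}_r(\Delta)$. By (12),
$$\theta\le\operatorname{tr}(\Pi^\perp\Delta)\le\eta-2\alpha a-\operatorname{tr}(\Pi W).$$
If $\theta<0$, then (4) gives $-\theta\le\alpha a$. So for either sign of $\theta$,
$$\alpha a+\theta_++\operatorname{tr}(\Pi W)\le\eta .$$
Together with (4), this proves (13).

In case (b), we first show that $N(y)=\|E\|_*$. For any symmetric $W$, split $E+W=H+T$, where $H$ contains the $r+r^*$ eigenvalues of largest modulus. We have
$$\|H\|_*-\|T\|_*\le R\|\mathcal A(E+W)\|.$$
This is trivial if $\|T\|_*\ge\|H\|_*$. Otherwise it follows from Lemma 2 with $d=r+r^*$, $s=k-d$ and $\theta=0$. Mirsky's inequality gives $\|W\|_*\ge\|E\|_*-\|H\|_*+\|T\|_*$. So the minimum in (10) is at least $\|E\|_*$, and $W=-E$ attains this value.

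Now take $W=E_-$ and $\Delta=E_+$, so that $\operatorname{tr}W+\operatorname{tr}\Delta=1$. The identity
$$1-s_j=\langle I-Y_j,\Delta\rangle+\langle I+Y_j,W\rangle$$
gives the first inequality in (13). By (12), $1-\eta\le\operatorname{tr}(\Pi^\perp W)=1-\operatorname{tr}\Delta-\operatorname{tr}(\Pi W)$, which gives the others.

*Step 4: negative curvature.* Let $M=XX^\top+W=M^*+\Delta$. Mirsky's inequality gives
$$\sum_{i>r^*}\lambda_i(W)\le\sum_{i>r^*}\lambda_i(M)\le\beta\eta .$$
By (11) and (13), $\omega=\lambda_1(W)\ge1/(2r^*)$. A unit top eigenvector $u$ of $W$ therefore satisfies

$$u^\top(I+Y_j)u\le2r^*(1-s_j),\qquad\|\Pi u\|^2\le2r^*\eta\le1/8. \tag{14}$$

Next we show that $\sigma=\sigma_r(X)^2\le2\beta\eta$. Suppose $\sigma>0$. Then $\Pi+uu^\top$ has $r+1$ eigenvalues of size at least $1-\|\Pi u\|\ge1/2$. Since $M\succeq\min\{\sigma,\omega\}(\Pi+uu^\top)$,
$$\min\{\sigma,\omega\}\le2\lambda_{r+1}(M)\le2\beta\eta<\omega ,$$
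which proves the bound.

Choose a unit $q$ such that $x=Xq$ has $\|x\|^2=\sigma$, and let $U=uq^\top$. Direct differentiation gives
$$Z^{-1}\nabla^2f(X)[U,U]=4(l-1)\sum\pi_j(x^\top Y_ju)^2+2u^\top\bar Yu .$$
Apply Cauchy–Schwarz to the form $I+Y_j$ and use (14):
$$(x^\top Y_ju)^2\le2\big(x^\top(I+Y_j)u\big)^2+2(x^\top u)^2\le4r^*\sigma\big(\Lambda(1-s_j)+\eta\big).$$
Hence $\sum\pi_j(x^\top Y_ju)^2\le24r^*\beta\Lambda\eta^2$. Also $u^\top\bar Yu\le-1+2r^*\eta\le-7/8$. By (11),
$$Z^{-1}\nabla^2f(X)[U,U]\le1-\tfrac74<0 .\qquad∎$$

**Proof of Theorem 6.** When $r=n$, every positive semidefinite solution of $\mathcal A(M)=b$ gives a global minimizer. So each of statements 1, 3 and 4 implies statement 2.

Assume statement 2. No nonzero $\Delta\in\ker\mathcal A$ has at most $r^*$ negative eigenvalues, since $\Delta_+$ would have the same measurements as $M^*=\Delta_-$. The matrices with at most $r^*$ negative eigenvalues form a closed cone. By compactness, $\|\Delta\|_\diamond\le\alpha\|\mathcal A(\Delta)\|$ on this cone for some $\alpha$. Thus every $M^*$ is stable at every level with constants $(\alpha,1)$. Theorems 3 and 5(a) give statements 3 and 4.

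Statement 1 follows by a standard argument (Journée et al., 2010). At a second-order critical point with $r=n$, the matrix $S=\mathcal A^*\mathcal A(E)$ satisfies $SX=0$. If $X$ is invertible, then $S=0$. Otherwise, the directions $uq^\top$ with $Xq=0$ show that $S\succeq0$. In both cases $\|\mathcal A(E)\|^2=-\langle S,M^*\rangle\le0$, so $E=0$ by statement 2. ∎

### A.4 Proofs in Section 4

**Lemma 3.** *For every loss $\mathcal L$, every norm $|\cdot|$ and every $K>1$, there is $y_0\ne0$ such that $\mathcal L(y)>\mathcal L(y_0)$ whenever $|y_0|<|y|\le K|y_0|$.*

*Proof.* Choose $0<c<\min\{\mathcal L(y):1/K\le|y|\le1\}$. Let $y_0$ have the largest norm in the compact set $\{|y|\le1,\ \mathcal L(y)\le c\}$. Then $0<|y_0|<1/K$, and $\mathcal L(y)>c$ whenever $|y_0|<|y|\le1$. ∎

**Proof of Proposition 1.** We use a variant of the example of Zhang et al. (2018). For $n=2$, take $\mathcal A$ with
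$$\|\mathcal A(E)\|^2=(1+\delta)\|E\|_F^2-\delta(E_{11}-E_{22})^2,$$
which has RIP constant $\delta$. Let $z=e_2$. View $\|\mathcal A(xx^\top-zz^\top)\|^2$ as a function of $(x_1^2,x_2^2)$. At $(\delta,0)$ its partial derivatives are $0$ and $2(1+\delta)(2\delta-1)>0$, and its second derivative in the first variable is $2$. So $\hat x=\sqrt\delta\,e_1$ is a strict local minimum.

Let $\hat y\neq0$ be its residual, and let $\Omega$ be a small closed ball around $\hat x$ that excludes $\pm z$. On $\partial\Omega$, the residual norm lies in $(\|\hat y\|,K\|\hat y\|]$ for some $K$. Take $y_0$ from Lemma 3. Choose $c>0$ and an orthogonal matrix $O$ with $c^2O\hat y=y_0$. For the operator $O\mathcal A$ and the ground truth $c^2zz^\top$, the objective is larger on the boundary of $c\Omega$ than at its center. Its minimizer over $c\Omega$ is a spurious local minimum. ∎

**Proof of Theorem 7.**

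*Step 1: part (a).* Regard symmetric matrices as real quadratic forms in $(a,c)\in\mathbb C^2$. The six sensing forms are the real and imaginary parts of $a^2$ and $c^2$, together with $|a|^2+\varepsilon\operatorname{Re}(a\bar c)$ and $|c|^2+\varepsilon\operatorname{Im}(a\bar c)$. Their Frobenius-orthogonal complement, which is $\ker\mathcal A_\varepsilon$, consists of the forms

$$\Delta[a,c]=\frac\varepsilon2\big(\kappa_1|a|^2+\kappa_2|c|^2\big)+\operatorname{Re}(\nu ac-\bar\kappa a\bar c),\qquad\kappa=\kappa_1+i\kappa_2,\ \ \nu\in\mathbb C. \tag{15}$$

Suppose such a $\Delta$ has at most one negative eigenvalue and $\operatorname{tr}\Delta\le0$. Its diagonal blocks force $\kappa_1,\kappa_2\ge0$, and then its trace forces $\kappa=0$. The form $\operatorname{Re}(\nu ac)$ has two negative eigenvalues unless $\nu=0$. So $\Delta=0$, and compactness gives stability at level $0$.

Applied to $\pm\Delta$, the same argument excludes indefinite kernel elements of rank two. Nonzero semidefinite ones are excluded because the last two sensing forms have a positive definite sum. By compactness, a multiple of $\mathcal A_\varepsilon$ has $\delta_2<1$.

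*Step 2: every direction is the residual of two distant points.* For $y=(q_1,q_2,t_1+it_2)$, define the norm $|y|_\circ=\max_i(|q_i|+|t_i|)$. Let
$$\mathcal Z_0=\{(u,v):\tfrac12\le|u|,|v|\le3\},\qquad\mathcal Z=\{(u,v)\in\mathcal Z_0:\min(\operatorname{Re}u\bar v,\operatorname{Im}u\bar v)\le-\tfrac12\}.$$
We claim that for small $\varepsilon$ and every $y$ with $|y|_\circ=1$, there are $z=(u,v)\in\mathcal Z_0$ and $x=(u,-v)+O(\varepsilon)$ with

$$Q(x)-Q(z)=2\varepsilon y. \tag{16}$$

Moreover, $z\in\mathcal Z$ for at least one of $y$ and $-y$. All implied constants are absolute.

The symmetry $Q(iv,u)=(-Q_2,Q_1,i\overline{Q_3})$ exchanges the two terms in $|y|_\circ$ and preserves $\mathcal Z_0$ and $\mathcal Z$. So we may assume $|q_1|+|t_1|=1$. Let $s=1$ if $t_1\ge0$, and $s=-1$ otherwise. Choose $u$ with $|u|=1$ and $q_1\bar u^2=-s|q_1|$, so that $t_1-\operatorname{Re}(q_1\bar u^2)=s$.

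For $p$ in the rectangle
$$\mathcal R=\{p\in\mathbb C:|\operatorname{Re}p+s|\le\tfrac12,\ |\operatorname{Im}p|\le2\},$$
put $v=u\bar p$. Then $u\bar v=p$ and $z=(u,v)\in\mathcal Z_0$. Using principal square roots, set
$$x=\Big(u\sqrt{1+2\varepsilon q_1/u^2},\ -v\sqrt{1+2\varepsilon q_2/v^2}\Big).$$
The first two coordinates of (16) hold exactly. For the third, use
$$|v^2+2\varepsilon q_2|=|v|^2+2\varepsilon\operatorname{Re}(q_2\bar v^2)/|v|^2+O(\varepsilon^2)$$
and the same expansion for $u$. After division by $2\varepsilon$, the third coordinate of (16) becomes
$$p=-s+i\Big(\frac{\operatorname{Re}(q_2\bar v^2)}{|v|^2}-t_2\Big)+O(\varepsilon).$$
The right side, including its remainder, is continuous in $p$. For small $\varepsilon$ it lies in $\mathcal R$, because $|q_2|+|t_2|\le1$. Brouwer's theorem gives a solution. When $s=1$ we have $z\in\mathcal Z$, and this case occurs for one of $\pm y$.

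*Step 3: the trap.* Let $\Omega$ be the product of the closed discs of radius $1/8$ around the two coordinates of $x$. For small $\varepsilon$ it excludes $\pm z$. On $\partial\Omega$, one of the first two coordinates of $Q$ differs from its value at $x$ by at least
$$\tfrac18\big(\tfrac78-O(\varepsilon)\big)\ge\tfrac1{10}.$$
Hence, for small $\varepsilon$ and some $K$ depending only on $\varepsilon$,
$$2\varepsilon<|Q(x')-Q(z)|_\circ\le2\varepsilon K\qquad\text{for all }x'\in\partial\Omega .$$

Given a loss, take $y_0$ from Lemma 3 and apply Step 2 to $y=y_0/|y_0|_\circ$. Choose $h>0$ with $2\varepsilon h^2=|y_0|_\circ$, and let $M^*=h^2zz^\top$. The objective equals $\mathcal L(y_0)$ at $hx$ and is larger on the boundary of $h\Omega$. It therefore has a local minimum inside $h\Omega$. By (a), this point has a nonzero residual, so it is spurious. This proves (b).

If the loss is even, then $-y_0$ also satisfies Lemma 3, so we may arrange that $z\in\mathcal Z$. Then $M^*$ belongs to
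$$\mathcal M=\{h^2zz^\top:h>0,\ z\in\mathcal Z\}.$$

*Step 4: stability on $\mathcal M$.* If $h^2zz^\top+\Delta\succeq0$, then $\Delta$ is positive semidefinite on $z^\perp$. By compactness, it suffices to show that for small $\varepsilon$ no nonzero form (15) has this property for any $z\in\mathcal Z$.

Suppose otherwise along a sequence $\varepsilon\to0$, and normalize $|\kappa|+|\nu|=1$. The space $z^\perp$ is spanned by
$$(iu,0),\qquad(0,iv),\qquad(u/|u|^2,-v/|v|^2).$$
Testing the first two vectors gives $\kappa_1,\kappa_2\ge0$. Pass to a convergent subsequence of $(z,\kappa,\nu)$. The limiting form $F(a,c)=\operatorname{Re}(\nu ac-\bar\kappa a\bar c)$ is positive semidefinite on $z^\perp$ and vanishes at the first two vectors. Their cross terms must then vanish too:
$$F(iu,iv)=F(iu,v)=F(u,iv)=0 .$$
These equations say that $g=\bar\kappa u\bar v$ is real and that $\nu uv=-g$. Testing the third vector gives $g\ge0$, and the normalization gives $g\ne0$. So $u\bar v$ is a positive multiple of $\kappa$, and its real and imaginary parts are nonnegative. This contradicts $z\in\mathcal Z$ and completes the proof of (c). ∎
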